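\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tk}{{\tilde k}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{\textbf{Bayesian Multiple Testing for Inverse Model Selection with Finitely Many Replicates: Optimality and Exact Error Exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CB20a} select among inverse regression models by Bayesian multiple testing. Their main theorem asserts that the best model is chosen, and that the error rates vanish, when first the number $n$ of covariate values and then the number $m$ of replicates tend to infinity.

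In this article we remove the second limit. We give an explicit finite number of replicates that suffices, a necessary and sufficient condition for optimality at each fixed $m$, and the exact almost sure exponents of the conditional false discovery and false non-discovery rates. The models may be nonparametric and misspecified, and the data may be dependent. For well-specified exponential families we find the sharp number of replicates, including its constant. The results use an averaged form of cross-validation consistency, which we derive from posterior consistency under mild conditions; a counterexample shows that the original theorem fails without some such condition.

We also prove that the computable version of the original procedure eventually rejects every model. We replace it with a computable procedure which, at each fixed $m$, selects the minimizer of the sum of a forward and an inverse divergence.
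\\[2mm]
{\bf Keywords:} {\it Bayesian multiple testing; Inverse reference distribution; Inverse regression; Large deviations; Leave-one-out cross-validation; Misspecification.}
\end{abstract}

\section{Introduction}

In inverse regression the model describes the response given the covariate, but it is the covariate that has to be predicted. The standard example is palaeoclimate reconstruction, where species counts are modelled as functions of climate and past climate is inferred from fossil counts. A model selection method for such problems should take account of how well each model recovers the covariates.

\citet{CB20a}, henceforth CB, proposed such a method. They attach one null hypothesis to each competing model. It states that the model generated the data and that the model passes, up to a tolerance $\ve$, a check based on the inverse reference distribution of \citet{B13}. The hypotheses are tested by the rule of \citet{M04}. With $m$ replicates at each of $n$ covariate values, the main result of CB (Theorem 8, accompanied by Theorems 7, 10 and 11) concerns the iterated limit $\lim_{m\to\infty}\lim_{n\to\infty}$. It asserts that the model with the least Kullback--Leibler (KL) divergence rate is selected almost surely and that the error rates tend to zero. We know of no later strengthening.

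That result identifies no sufficient value of $m$ and gives no rates. Its hypotheses contain constants that depend on the true distribution, and the version recommended for practice has no theory. Moreover, as CB point out, only the forward divergence matters in their limit. We address these points as follows.
\begin{enumerate}
\item The procedure is optimal once $m$ exceeds an explicit bound, which is of order $\ve^{-2}$ in regular problems. Beyond this bound $m$ may stay fixed or vary with $n$ in any way (Theorem \ref{th:opt}).
\item For each fixed $m\ge1$ and general priors on the covariate, we characterize optimality (Theorem \ref{th:iff}). The regression function need not be one-to-one. For well-specified exponential families this gives the sharp number of replicates as $\ve\to0$ (Theorem \ref{th:sharp}).
\item We find the exact exponents of both conditional error rates (Theorems \ref{th:err1} and \ref{th:err2}).
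\item The practical version of the procedure eventually rejects all the models (Theorem \ref{th:fail}). A modification free of unknown constants selects the minimizer of a forward plus an inverse divergence, and can therefore separate models with equal KL rates (Theorem \ref{th:new}).
\end{enumerate}

Our assumptions are not a subset of those of CB. The main addition is that the leave-one-out posteriors be consistent on average over the omitted index. CB pass to such averages using only the conditions (S1)--(S7) of \citet{S09} and continuity assumptions. Theorem \ref{th:counter} shows that their optimality theorem is false in that generality, so some addition is unavoidable. Theorems \ref{th:iid} and \ref{th:dep} verify ours for $iid$ designs and for a class of dependent data.

The closest earlier results are these. \citet{CB20b} treat inverse reference distributions in the same iterated limit. \citet{CMB20} obtain the exponential rate of Bayes factors, which we take as an input. \citet{ChB16} derive exponential rates for Bayesian error measures from Shalizi's theory, but for fixed hypotheses about the parameter; here the hypotheses move with the data and involve $n$ different posteriors. Averages of forward leave-one-out quantities are studied by \citet{Mag19} and \citet{KVD26} for finite-dimensional models under regularity conditions. Model choice by matching simulated and observed statistics is studied by \citet{Mar14}, and the large deviation cost of such matching underlies the coarsened posterior of \citet{MD19}. Our tools are classical: the dominated convergence argument for conditional expectations known as Hunt's lemma \citep{BD62}, and Cram\'er's change of measure \citep{DZ98}.

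Section \ref{sec:setup} describes the procedure and the assumptions. Sections \ref{sec:cv} and \ref{sec:ird} deal with the cross-validation posteriors and the inverse reference distributions. Optimality is established in Section \ref{sec:opt}, and the error exponents in Section \ref{sec:err}. Section \ref{sec:prac} concerns computable procedures, and Section \ref{sec:sum} concludes. The counterexample is in the Appendix.

\section{The inverse regression setup and the multiple testing framework}
\label{sec:setup}

\subsection{Competing models and cross-validation posteriors}

The covariates $\bX_n=(x_1,\dots,x_n)$, fixed or random, lie in a compact interval $\X$ of length $D$. The responses at $x_i$ are $\by_i=(y_{i1},\dots,y_{im})$. Under the true model $\M_0$, given the covariates, the sequences $(y_{ij})_{i\ge1}$, $j\ge1$, are $iid$; dependence along $i$ is allowed. Limits are as $n\to\infty$ unless stated otherwise. If $m$ is not said to be fixed, it is an arbitrary deterministic sequence $m_n$.

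For $k=1,\dots,K$, where $1<K<\infty$, model $\M_k$ has positive prior probability, a complete separable parameter space $\Theta_k$ and a proper prior $\pi_k$. Let $f_{ki}(\theta,x)$ be its density of $\by_i$ given the earlier responses, when the $i$-th covariate equals $x$. Let $\zeta$ be the model index, $p_{kn}$ the posterior probability of $\{\zeta=k\}$, and $\pi_{kn}$ the posterior of $\theta$ within $\M_k$.

When $x_i$ is left out, it is replaced by an unknown $\tilde x_i$ with prior $\nu_{ki}(dx|\theta)$, which may depend on $\by_i$. Put
\begin{gather*}
g_{ki}(\theta)=\int f_{ki}(\theta,x)\,\nu_{ki}(dx|\theta),\qquad
q_{ki}(dx|\theta)=\frac{f_{ki}(\theta,x)\,\nu_{ki}(dx|\theta)}{g_{ki}(\theta)},\\
\Pi_{kni}(d\theta)\propto g_{ki}(\theta)\prod_{l\le n,\,l\ne i}f_{kl}(\theta,x_l)\,\pi_k(d\theta).
\end{gather*}
Given $\tilde\Theta_k\subseteq\Theta_k$, the cross-validation posterior of $\tilde x_i$ is
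\[
Q_{kni}=\int q_{ki}(\cdot|\theta)\,\Pi_{kni}(d\theta|\tilde\Theta_k).
\]
All these posteriors are assumed to be well defined. CB specify $\tilde\bX_n=(\tilde x_1,\dots,\tilde x_n)$ through these marginals. We take the coordinates to be independent, and write $Q_{kn}=\bigotimes_{i\le n}Q_{kni}$.

\subsection{The interval prior for $\tilde x_i$}

For real responses and $m\ge2$, let $\bar y_i$ and $s_i^2$ be the sample mean and variance of $\by_i$, and let $\mu_\theta$ be the continuous mean function of the model. For a constant $c_0\ge1$, CB use the uniform prior on
\[
B_i(\theta)=\{x\in\X:|\mu_\theta(x)-\bar y_i|\le c_0s_i/\sqrt m\}.
\]
This set can have length zero, for instance when $\bar y_i$ is far outside the range of $\mu_\theta$. In that case we use the point mass at the smallest minimizer of $|\mu_\theta(x)-\bar y_i|$. We call the result the \emph{interval prior}.

\subsection{The hypotheses, the decision rule and the error measures}

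Fix $c>0$ and $r\in\{1,2\}$. For a distribution $q$ on $\X$ and $\mathbf v\in\X^n$, put
\[
\psi(x,q)=\frac{|x-\operatorname{mean}(q)|^r}{\{\operatorname{var}(q)+c\}^{r/2}},\qquad
T^{(k)}(\mathbf v)=\frac1n\sum_{i=1}^n\psi(v_i,Q_{kni}).
\]
These are the two discrepancy measures of CB. Note that $0\le\psi\le M:=(D^2/c)^{r/2}$. The law of $T^{(k)}(\tilde\bX_n)$ under $Q_{kn}$ is the inverse reference distribution. Let $\bar b_{kn}$ be its mean and $[\ell_{kn},u_{kn}]$ its equal-tailed credible interval of fixed level $1-\alpha\in(0,1)$. Given a centring $a_k$ and a tolerance $\ve$, the $k$-th null hypothesis is
\begin{equation}
H_{0k}:\ \zeta=k,\quad\theta\in\tilde\Theta_k,\quad
T^{(k)}(\tilde\bX_n)-T^{(k)}(\bX_n)\in[\ell_{kn}-a_k-\ve,\ u_{kn}-a_k+\ve].
\label{eq:H0}
\end{equation}
With $G_{kn}=T^{(k)}(\bX_n)-a_k$, the last event has probability
\begin{equation}
\gamma_{kn}=Q_{kn}\bigl(\ell_{kn}+G_{kn}-\ve\le T^{(k)}(\tilde\bX_n)\le u_{kn}+G_{kn}+\ve\bigr),
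\label{eq:gamma}
\end{equation}
and the posterior probability $v_{kn}$ of the alternative is given by
\begin{equation}
1-v_{kn}=p_{kn}\,\pi_{kn}(\tilde\Theta_k)\,\gamma_{kn}.
\label{eq:v}
\end{equation}
The procedure rejects $H_{0k}$, written $d_k=1$, if $v_{kn}>\beta_n$; otherwise $d_k=0$. Its conditional false discovery and false non-discovery rates are
\[
cFDR_n=\frac{\sum_kd_k(1-v_{kn})}{1\vee\sum_kd_k},\qquad
cFNR_n=\frac{\sum_k(1-d_k)v_{kn}}{1\vee\sum_k(1-d_k)}.
\]

\subsection{Assumptions}

Like CB, we assume throughout that
\begin{itemize}
\item[(A1)] $0<\liminf\beta_n\le\limsup\beta_n<1$.
\end{itemize}
The remaining assumptions are invoked as needed, and apply to every $k$ unless stated otherwise. Convergence of random quantities is always almost sure under $\M_0$.
\begin{itemize}
\item[(B1)] The Bayes factor of $\M_k$ against $\M_0$ satisfies $(nm)^{-1}\log BF_{kn}\to-h_k$, a finite constant.
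\item[(B2)] There is an interior point $\tilde\theta_k$ of $\tilde\Theta_k$ such that, for each neighbourhood $U$ of $\tilde\theta_k$, $\pi_{kn}(U^c)\to0$ and
\begin{equation}
\frac1n\sum_{i=1}^n\Pi_{kni}(U^c)\to0.
\label{eq:avg}
\end{equation}
\end{itemize}
For fixed $m$, (B1) and the first part of (B2) are what CB draw from Shalizi's conditions; $h_k$ is the minimum KL rate per replicate and $\tilde\theta_k$ is its minimizer. By Bayes' theorem, (B1) gives
\begin{equation}
(nm)^{-1}\log p_{kn}\to-(h_k-\min\nolimits_lh_l).
\label{eq:p}
\end{equation}
The next assumption describes the setting of CB. Let $\mu_i^0$ be the true mean of $y_{ij}$ given the covariates.
\begin{itemize}
\item[(B3)] The interval prior is used, $\tilde\mu_k=\mu_{\tilde\theta_k}$ is one-to-one, and $\|\mu_\theta-\tilde\mu_k\|_\infty\to0$ as $\theta\to\tilde\theta_k$. Let $\chi_k(y)$ be the minimizer of $|\tilde\mu_k(x)-y|$ over $\X$, and $x^*_{ik}=\chi_k(\mu_i^0)$. The centring is $a_k=c^{-r/2}\lim n^{-1}\sum_{i\le n}|x_i-x^*_{ik}|^r$, the limit being assumed to exist.
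\end{itemize}
For general priors and centrings we use the following instead.
\begin{itemize}
\item[(B4)] The number $m\ge1$ is fixed, and $q_{ki}(\cdot|\theta)=q_k(\cdot|\theta,z_i)$, where $z_i$ takes values in a Polish space and consists of $\by_i$ and the relevant earlier responses. The empirical law of $(x_i,z_i)_{i\le n}$ converges weakly to a non-random law $P$. For $P$-almost every $z$, the kernel $q_k$ is weakly continuous at $(\tilde\theta_k,z)$.
\item[(B5)] With positive $P$-probability, $q_{kz}=q_k(\cdot|\tilde\theta_k,z)$ has no atoms.
\end{itemize}
For example, (B4) and (B5) hold for stationary ergodic $(x_i,z_i)$, a continuous positive likelihood and a fixed atomless prior for $\tilde x_i$. The responses may then be multivariate and the regression function may have any shape.

\begin{definition}
Suppose that $h_k$ has a unique minimizer $\tk$, and put $\Delta=\min_{k\ne\tk}h_k-h_\tk$. The procedure is \emph{optimal} if, almost surely, it accepts $H_{0\tk}$ and rejects every other null hypothesis for all large $n$.
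\end{definition}
Optimality at every large fixed $m$ implies asymptotic optimality in the iterated sense of CB. We drop the index $k$ when only one model is involved.

\section{Averaged convergence of the cross-validation posteriors}
\label{sec:cv}

For $iid$ designs, (\ref{eq:avg}) needs no rate, smoothness or moment condition.

\begin{theorem}
\label{th:iid}
Let the rows $(x_i,y_{i1},y_{i2},\dots)$ be $iid$, and let $f_i$ and $\nu_i$ depend on $i$ and on the data only through $\by_i$. If $\Pi_{n1}(U^c)\to0$, then (\ref{eq:avg}) holds. For fixed $m$ this is the case for every neighbourhood $U$ of $\tilde\theta$, provided that $\pi_n$ is consistent at $\tilde\theta$ and that, almost surely, $g_1$ is bounded and $\liminf_{\theta\to\tilde\theta}g_1(\theta)>0$.
\end{theorem}
\begin{proof}
Put $\xi_{ni}=\Pi_{ni}(U^c)$, and let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ rows. The variable $\xi_{n1}$ is symmetric in rows $2,\dots,n$, and exchanging rows $1$ and $i$ turns it into $\xi_{ni}$. Hence, for $n\ge N$,
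\[
\frac1n\sum_{i=1}^n\xi_{ni}=\E(\xi_{n1}|\mathcal E_n)\le\E\Bigl(\sup_{l\ge N}\xi_{l1}\Big|\mathcal E_n\Bigr).
\]
By the reverse martingale theorem and the Hewitt--Savage law, the right side converges to $\E\sup_{l\ge N}\xi_{l1}$. This tends to zero as $N\to\infty$, by bounded convergence.

For the second claim, let $\pi_n'$ be the posterior based on rows $2,\dots,n$. The sequence $(\pi_n')$ has the law of $(\pi_{n-1})$ and so is consistent. Choose a neighbourhood $U'$ of $\tilde\theta$ with $\inf_{U'}g_1>0$. Then
\[
\Pi_{n1}(U^c)\le\frac{(\sup g_1)\,\pi_n'(U^c)}{(\inf_{U'}g_1)\,\pi_n'(U')}\to0.\qedhere
\]
\end{proof}

For count data, $\inf_xf_1(\theta,x)\le g_1(\theta)\le1$. The conditions on $g_1$ therefore hold for Poisson and geometric regression, whether the predictor is linear or a Gaussian process in the supremum norm.

For dependent data it is enough that omitting a covariate moves the posterior by $o(nm)$ in KL divergence.

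\begin{theorem}
\label{th:dep}
Suppose that $\limsup(nm)^{-1}\log\pi_n(U^c)<0$. Then (\ref{eq:avg}) holds if, for every $\delta>0$,
\begin{equation}
n^{-1}\#\{i\le n:\KL(\Pi_{ni}\|\pi_n)>\delta nm\}\to0.
\label{eq:KL}
\end{equation}
Whatever the prior for $\tilde x_i$, condition (\ref{eq:KL}) holds if
\[
\sup_{x,x'}\log\frac{f_i(\theta,x)}{f_i(\theta,x')}\le mA_iV(\theta),\qquad
\lim_{A\to\infty}\limsup_n\frac{\#\{i\le n:A_i>A\}}n=0,
\]
where $V\ge0$ is non-random and either (a) $V$ is bounded, or (b) $m$ is fixed, (B1) holds and $\int e^{sV}d\pi<\infty$ for all $s>0$.
\end{theorem}
\begin{proof}
The data processing inequality for the partition $\{U,U^c\}$ gives
\[
\Pi_{ni}(U^c)\le\frac{\KL(\Pi_{ni}\|\pi_n)+\log2}{\log\{1/\pi_n(U^c)\}}.
\]
Apply this to the indices not counted in (\ref{eq:KL}), bound the other terms by one, and let $\delta\downarrow0$. This proves the first claim.

Next, $d\Pi_{ni}/d\pi_n=w_i/\int w_i\,d\pi_n$ with $w_i(\theta)=g_i(\theta)/f_i(\theta,x_i)$, and $|\log w_i|\le mAV$ when $A_i\le A$. It suffices to show, for each $A$, that the divergence is $o(nm)$ uniformly over these $i$. In case (a) it is at most $2mA\sup V$. In case (b), Jensen's inequality gives, for $s\ge2mA$,
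\[
\KL(\Pi_{ni}\|\pi_n)\le\log\int w_i^2\,d\pi_n+\log\int w_i^{-2}\,d\pi_n
\le\frac{4mA}s\log\int e^{sV}d\pi_n.
\]
Let $R_n(\theta)$ be the likelihood ratio against $\M_0$. Since $\E R_n(\theta)\le1$, Markov's inequality and the Borel--Cantelli lemma give $\int e^{sV}R_n\,d\pi\le n^2$ for large $n$. Dividing by $BF_n$, we get $\limsup(nm)^{-1}\log\int e^{sV}d\pi_n\le h$. This bound is free of $s$, so letting $s\to\infty$ completes the proof.
\end{proof}

For example, consider a binary series whose logit is $\eta(x_i)$ plus a parametrized function of the earlier responses. One may take $A_i=2$ and $V=\|\eta\|_\infty$. By Fernique's theorem, the integrability in (b) holds for every Gaussian process prior on $\eta$ with continuous paths.

\section{Asymptotic properties of the inverse reference distributions}
\label{sec:ird}

\begin{lemma}
\label{le:cheb}
If $\limsup|G_n|<\ve$, then $\gamma_n\to1$. Along any subsequence on which $\liminf|G_n|>\ve$, we have $\gamma_n\to0$.
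\end{lemma}
\begin{proof}
The $Q_n$-variance of $T(\tilde\bX_n)$ is at most $M^2/n$. So $T(\tilde\bX_n)-\bar b_n\to0$ in $Q_n$-probability, and both $\ell_n-\bar b_n$ and $u_n-\bar b_n$ tend to zero. Now use (\ref{eq:gamma}).
\end{proof}

\subsection{Superexponential concentration under the interval prior}

Under (B3), $\chi$ is the projection onto the interval $\tilde\mu(\X)$ followed by $\tilde\mu^{-1}$. Its modulus of continuity $\omega$ on $\mathbb R$ is continuous, subadditive, bounded by $D$ and zero at zero. Define
\begin{gather*}
e_i=|\bar y_i-\mu_i^0|+\frac{c_0s_i}{\sqrt m},\qquad
\rho=\limsup_n\Bigl\{\frac1n\sum_{i=1}^n\omega(e_i)^2\Bigr\}^{1/2},\\
L=r\Bigl(\frac D{\sqrt c}\Bigr)^{r-1}\Bigl(\frac1{\sqrt c}+\frac Dc\Bigr).
\end{gather*}

\begin{lemma}
\label{le:super}
Assume (B2) and (B3). On the event $\{3L\rho<\ve\}$, $n^{-1}\log(1-\gamma_n)\to-\infty$.
\end{lemma}
\begin{proof}
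On $[0,D]\times[0,\infty)$ the function $u/\sqrt{s^2+c}$ is at most $D/\sqrt c$, and its partial derivatives are bounded in absolute value by $1/\sqrt c$ and $D/c$. Hence, for all $x,x^\circ\in\X$ and all $q$,
\begin{equation}
\bigl|\psi(x,q)-c^{-r/2}|x-x^\circ|^r\bigr|\le L\Bigl\{\int(x'-x^\circ)^2q(dx')\Bigr\}^{1/2},
\label{eq:lip}
\end{equation}
because the square root dominates both $|\operatorname{mean}(q)-x^\circ|$ and $\operatorname{var}(q)^{1/2}$.

Fix $\delta>0$ and a neighbourhood $U\subseteq\tilde\Theta$ of $\tilde\theta$ on which $\|\mu_\theta-\tilde\mu\|_\infty\le\delta$. If $\theta\in U$ and $x$ is in the support of $\nu_i(\cdot|\theta)$, then
\[
|\tilde\mu(x)-\bar y_i|\le\operatorname{dist}(\bar y_i,\tilde\mu(\X))+2\delta+c_0s_i/\sqrt m.
\]
The left side equals $\operatorname{dist}(\bar y_i,\tilde\mu(\X))$ plus the distance from $\tilde\mu(x)$ to the projection of $\bar y_i$. Projection is a contraction, so $\tilde\mu(x)$ is within $2\delta+e_i$ of the projection of $\mu_i^0$. Therefore
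\begin{equation}
|x-x_i^*|\le\omega(2\delta)+\omega(e_i).
\label{eq:supp}
\end{equation}

Generate $\tilde x_i$ by first drawing $\theta_i$ from $\Pi_{ni}(\cdot|\tilde\Theta)$, independently over $i$. Let $N_n=\#\{i\le n:\theta_i\notin U\}$, and let $n\bar\xi_n$ be its mean. Conditioning on $\tilde\Theta$ can only increase the probability of $U$, so $\bar\xi_n\to0$ by (B2). Write $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$ and $\bX_n^*=(x_i^*)_{i\le n}$. By (\ref{eq:supp}), for large $n$,
\[
\|\tilde\bX_n-\bX_n^*\|_n\le\rho+\delta+\omega(2\delta)+D\sqrt{N_n/n}.
\]
Let $\varrho_n^2$ be the $Q_n$-mean of $\|\tilde\bX_n-\bX_n^*\|_n^2$. Since $\delta$ is arbitrary, $\limsup\varrho_n\le\rho$. Averaging (\ref{eq:lip}) with $x^\circ=x_i^*$, and using $c^{-r/2}D^{r-1}\le L$, we obtain
\[
\limsup|G_n|\le L\rho,\qquad T(\tilde\bX_n)\le L\|\tilde\bX_n-\bX_n^*\|_n+L\varrho_n.
\]

Choose $\tau\in(2L\rho,\ve-L\rho)$. For small $\delta$ and large $n$, $T(\tilde\bX_n)>\tau$ forces $N_n\ge\delta n$. By Chernoff's bound,
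\[
Q_n(T(\tilde\bX_n)>\tau)\le(e\bar\xi_n/\delta)^{\delta n},
\]
which decays faster than any exponential. In particular $\ell_n\le\tau$ for large $n$. Also $u_n\ge0$, and $|G_n|\le\ve-\tau$ for large $n$. The interval in (\ref{eq:gamma}) then contains $[0,\tau]$, and the result follows.
\end{proof}

\subsection{Limits and large deviations for a fixed number of replicates}

Under (B4), with $(x,z)\sim P$, define
\begin{gather*}
t_k=\E\,\psi(x,q_{kz}),\qquad b_k=\E\int\psi(x',q_{kz})\,q_{kz}(dx'),\\
\Lambda_k(\lambda)=\E\log\int e^{\lambda\psi(x',q_{kz})}q_{kz}(dx'),\qquad
I_k(\tau)=\sup_{\lambda\in\mathbb R}\{\lambda\tau-\Lambda_k(\lambda)\}.
\end{gather*}
Thus $t_k$ is the reconstruction error that $\M_k$ actually makes, and $b_k$ is the error that it expects to make. Let $n\Lambda_{kn}$ be the cumulant generating function of $nT^{(k)}(\tilde\bX_n)$ under $Q_{kn}$.

\begin{lemma}
\label{le:emp}
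Assume (B2) and (B4). Then $T(\bX_n)\to t$, $\bar b_n\to b$, and $\Lambda_n\to\Lambda$ locally uniformly together with the first two derivatives.
\end{lemma}
\begin{proof}
By (B2), (B4) and Slutsky's theorem, the empirical law of $(x_i,z_i,\Pi_{ni}(\cdot|\tilde\Theta))$ converges weakly to the law of $(x,z,\delta_{\tilde\theta})$. The map $(z,\Pi)\mapsto\int q(\cdot|\theta,z)\Pi(d\theta)$ is continuous at $(z,\delta_{\tilde\theta})$ whenever $q$ is continuous at $(\tilde\theta,z)$. By the continuous mapping theorem, the empirical law of $(x_i,Q_{ni})$ converges to the law of $(x,q_z)$. Each quantity in the lemma is the integral of a bounded continuous function against this empirical law, which gives pointwise convergence. The $j$-th derivative of $\Lambda_n$ is bounded by $M^j$ for $j=1,2,3$, so the convergence is locally uniform.
\end{proof}

If $q$ has no atoms, neither has the law of $\psi(\cdot,q)$ under $q$, since $\psi(\cdot,q)$ is at most two-to-one. So (B5) implies $\Lambda''>0$. Put $\sigma_*^2=\Lambda''(0)$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Lindeberg's theorem then gives, under $Q_n$,
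\begin{equation}
\frac{\sqrt n\{T(\tilde\bX_n)-\bar b_n\}}{\sigma_*}\Rightarrow N(0,1),\qquad
\frac{\sqrt n}{\sigma_*}(\ell_n-\bar b_n,\,u_n-\bar b_n)\to(-z_\alpha,z_\alpha).
\label{eq:clt}
\end{equation}
The intervals that we need may shrink to a point, so the usual large deviation principle is not enough.

\begin{lemma}
\label{le:ld}
Assume (B2), (B4) and (B5). Almost surely, for all sequences $\tau_n^\pm\to\tau^\pm\in\mathbb R$ with $n(\tau_n^+-\tau_n^-)\to\infty$,
\[
\frac1n\log Q_n\bigl(T(\tilde\bX_n)\in[\tau_n^-,\tau_n^+]\bigr)\to-\min_{[\tau^-,\tau^+]}I.
\]
\end{lemma}
\begin{proof}
Fix a data sequence for which Lemma \ref{le:emp} holds. The function $I$ is convex, non-negative and zero at $b=\Lambda'(0)$. So its minimum is attained at the point $\tau$ of $[\tau^-,\tau^+]$ nearest to $b$. If $b<\tau^-$, the probability is at most $\exp[-n\{\lambda\tau_n^--\Lambda_n(\lambda)\}]$ for every $\lambda\ge0$. Taking limits and optimizing over $\lambda$ gives the upper bound. The case $b>\tau^+$ is symmetric, and in the remaining case the upper bound is trivial.

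For the lower bound we may assume $I(\tau)<\infty$. Let $\underline\psi_z$ and $\overline\psi_z$ be the essential infimum and supremum of $\psi(\cdot,q_z)$ under $q_z$. The strictly increasing function $\Lambda'$ has range $(\E\underline\psi_z,\E\overline\psi_z)$. By (B5) and monotone convergence, as $\lambda\to\infty$,
\[
\lambda\E\overline\psi_z-\Lambda(\lambda)=-\E\log\int e^{\lambda\{\psi(x',q_z)-\overline\psi_z\}}q_z(dx')\to\infty.
\]
The same argument applies at the lower end, so $I$ is infinite outside the range of $\Lambda'$. Hence $\tau=\Lambda'(\lambda)$ for some $\lambda$.

Put $w_n=\min\{n(\tau_n^+-\tau_n^-),\sqrt n\}$, and choose $\tau_n\to\tau$ with $[\tau_n,\tau_n+w_n/n]\subseteq[\tau_n^-,\tau_n^+]$. By Lemma \ref{le:emp}, for large $n$ there are $\lambda_n\to\lambda$ with $\Lambda_n'(\lambda_n)=\tau_n$. Let $Q_n'$ have density $\exp[n\{\lambda_nT(\tilde\bX_n)-\Lambda_n(\lambda_n)\}]$ with respect to $Q_n$. Under $Q_n'$, the variable $nT(\tilde\bX_n)$ is a sum of independent terms in $[0,M]$, with mean $n\tau_n$ and variance $\varsigma_n^2=n\Lambda_n''(\lambda_n)\asymp n$. The Berry--Esseen theorem gives, with an absolute constant $C$,
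\[
Q_n'\bigl(0\le nT(\tilde\bX_n)-n\tau_n\le w_n\bigr)\ge\Phi(w_n/\varsigma_n)-\tfrac12-CM/\varsigma_n\ge1/\varsigma_n
\]
for large $n$, because $w_n\to\infty$ and $w_n/\varsigma_n$ is bounded. The same event therefore has $Q_n$-probability at least
\[
\varsigma_n^{-1}\exp\bigl[-n\{\lambda_n\tau_n-\Lambda_n(\lambda_n)\}-|\lambda_n|w_n\bigr]=e^{-nI(\tau)+o(n)}.\qedhere
\]
\end{proof}

The interval prior also meets the continuity requirement of (B4).

\begin{lemma}
\label{le:cont}
Assume (B3), with $m$ fixed and $z_i=\by_i$. Let the likelihood be positive and jointly continuous in $(\by,\theta,x)$ at all points with $\theta=\tilde\theta$. Then $q$ is weakly continuous at every $(\tilde\theta,\by)$.
\end{lemma}
\begin{proof}
Let $(\theta',\by')\to(\tilde\theta,\by)$, and let $W$ be the interval with endpoints $\bar y\pm c_0s/\sqrt m$. Suppose that $W\cap\tilde\mu(\X)$ has an interior point. Since $\tilde\mu$ is strictly monotone, the indicators of the sets $B(\theta')$ converge, outside at most two points, to the indicator of an interval of positive length. Dominated convergence then applies.

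Otherwise $W\cap\tilde\mu(\X)$ is empty or is the single point $\tilde\mu(\chi(\bar y))$. Any limit of points of $B(\theta')$ then equals $\chi(\bar y)$, and so does any limit of minimizers of $|\mu_{\theta'}-\bar y'|$. Hence the posteriors converge to the point mass at $\chi(\bar y)$, which is $q(\cdot|\tilde\theta,\by)$.
\end{proof}

\section{Optimality theory with finitely many replicates}
\label{sec:opt}

In this section and the next, $\tk$ is unique. Under (B1), and (B2) for $\tk$, equations (\ref{eq:v}) and (\ref{eq:p}) give
\begin{equation}
v_{kn}\to1\quad(k\ne\tk),\qquad v_{\tk n}=1-\gamma_{\tk n}+o(1).
\label{eq:red}
\end{equation}

\subsection{A sufficient number of replicates}

\begin{theorem}
\label{th:opt}
Let $m_n\ge2$ be any sequence, and put $m_*=\liminf m_n\le\infty$. Assume (B1), and (B2)--(B3) for $\tk$. If $3L\rho_\tk<\ve$ almost surely, then the procedure is optimal.

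In particular, suppose that the variances of the responses given the covariates are at most $\sigma^2$. Suppose also that either the $\by_i$ are independent given the covariates, or $m$ is fixed and $(e_i)$ is stationary and ergodic. Then the procedure is optimal whenever
\begin{equation}
6L\,\omega_\tk\bigl((1+c_0)\sigma/\sqrt{m_*}\bigr)<\ve.
\label{eq:m0}
\end{equation}
If $\chi_\tk$ is $\kappa$-Lipschitz, it suffices that $m_*>\{3L\kappa(1+c_0)\sigma/\ve\}^2$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{le:super}, (\ref{eq:red}) and (A1). For the others, put $\delta_n=(1+c_0)\sigma/\sqrt{m_n}$. Given the covariates, $\E e_i^2\le\delta_n^2$ by Minkowski's inequality. Subadditivity gives $\omega(e_i)\le(1+e_i/\delta_n)\omega(\delta_n)$, so $\E\omega(e_i)^2\le4\omega(\delta_n)^2$. In the Lipschitz case $\E\omega(e_i)^2\le\kappa^2\delta_n^2$. The variables $\omega(e_i)^2$ are bounded. Hence the upper limits of these bounds also bound $\rho^2$, by Hoeffding's inequality and the Borel--Cantelli lemma in the independent case, and by the ergodic theorem in the stationary case.
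\end{proof}

Condition (\ref{eq:m0}) holds for all large $m_*$. The theorem thus covers the iterated limit of CB, joint limits at any relative speed, and bounded $m$.

\subsection{A necessary and sufficient condition}

\begin{theorem}
\label{th:iff}
Fix $m\ge1$. Assume (B1), and (B2) and (B4) for $\tk$.
\begin{itemize}
\item[(i)] If $|t_\tk-a_\tk|<\ve$, the procedure is optimal. If $|t_\tk-a_\tk|>\ve$, then almost surely it rejects every model for all large $n$.
\item[(ii)] Assume also (B5) for $\tk$, and let the centring $a_{\tk n}$ and the tolerance $\ve_n\ge0$ depend arbitrarily on $n$ and the data. The procedure is optimal for every sequence $\beta_n$ satisfying (A1) if and only if
\[
\sqrt n\,\bigl\{\ve_n-|T^{(\tk)}(\bX_n)-a_{\tk n}|\bigr\}\to\infty\quad\text{almost surely}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{le:emp}, $G_{\tk n}\to t_\tk-a_\tk$. So (i) follows from Lemma \ref{le:cheb} and (\ref{eq:red}). For (ii), consideration of constant rational thresholds in (\ref{eq:red}) shows that optimality for all the sequences $\beta_n$ is equivalent to $\gamma_{\tk n}\to1$. The distribution functions in (\ref{eq:clt}) converge uniformly, so
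\[
\gamma_{\tk n}=\Phi\Bigl(z_\alpha+\frac{\sqrt n(G_{\tk n}+\ve_n)}{\sigma_*}\Bigr)
-\Phi\Bigl(-z_\alpha+\frac{\sqrt n(G_{\tk n}-\ve_n)}{\sigma_*}\Bigr)+o(1).
\]
This tends to one exactly when both $\sqrt n(\ve_n+G_{\tk n})$ and $\sqrt n(\ve_n-G_{\tk n})$ tend to infinity.
\end{proof}

CB define $a_k$ as the iterated limit of $T^{(k)}(\bX_n)$. If the inner limit $t_k$ is used instead, part (i) gives optimality for every $\ve>0$ and every $m$, including $m=1$.

\subsection{The sharp number of replicates}

\begin{theorem}
\label{th:sharp}
Let the rows be $iid$, with $x_i$ having no atoms. Given $x_i=x$, let the responses come from a natural exponential family, with mean $\mu(x)$ in the interior of its mean domain and variance $\sigma^2(x)>0$. Suppose that $\mu$ is continuously differentiable and that $\mu'$ does not vanish on $\X$. Let $\M_\tk$ model the responses as independent draws from this family with mean $\mu_\theta(x)$, and let $\tilde\mu_\tk=\mu$. Assume (B1)--(B3) for every fixed $m\ge2$, with the same $\tk$. With $Z\sim N(0,1)$, put
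\[
C_r=c^{-r/2}\,\E|Z|^r\,\E\Bigl|\frac{\sigma(x_1)}{\mu'(x_1)}\Bigr|^r,\qquad m^*(\ve)=(C_r/\ve)^{2/r}.
\]
For every $\delta\in(0,1)$ and all sufficiently small $\ve$, the following hold.
\begin{itemize}
\item[(i)] At each fixed $m\ge(1+\delta)m^*(\ve)$, the procedure is optimal.
\item[(ii)] At each fixed $m$ with $2\le m\le(1-\delta)m^*(\ve)$, almost surely it rejects every model for all large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $x_i^*=x_i$ and $a_\tk=0$, and (B4) holds for $\tk$ by Lemma \ref{le:cont}. Write $t(m)$ for $t_\tk$ and $\hat x$ for the mean of $q_\by$. The likelihood is positive, so the true conditional law of $x$ given $\by$ has no atoms. Hence $t(m)>0$ for each $m$. By Theorem \ref{th:iff}(i), it remains to prove that $m^{r/2}t(m)\to C_r$ as $m\to\infty$.

Condition on an interior point $x$. Almost surely $\bar y\to\mu(x)$ and $s\to\sigma(x)$, so the interval with endpoints $\bar y\pm c_0s/\sqrt m$ eventually lies inside $\mu(\X)$. For $x'\sim q_\by$ put $u=\sqrt m\{\mu(x')-\bar y\}$, which ranges over $[-c_0s,c_0s]$. As a function of the mean, the log-likelihood is maximal at $\bar y$, and its second derivative is $-m\{\sigma^{-2}(x)+o(1)\}$ uniformly on this range. Also $\mu'(x')\to\mu'(x)$ uniformly. Thus the density of $u$ is proportional to $\exp\{-u^2/(2\sigma^2(x))+o(1)\}$ on a symmetric interval, and the mean of $u$ tends to zero.

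Since $\sqrt m\{x'-\chi(\bar y)\}=u/\mu'(x)+o(1)$ uniformly, we get $\sqrt m\{\hat x-\chi(\bar y)\}\to0$ and $\operatorname{var}(q_\by)\to0$. The central limit theorem and the delta method now give
\[
\sqrt m(\hat x-x)\Rightarrow N\bigl(0,\sigma^2(x)/\mu'(x)^2\bigr).
\]
Finally, (\ref{eq:supp}) at $\theta=\tilde\theta$ shows that $|\hat x-x|\le e_1/\min|\mu'|$. The fourth moment of $\sqrt m\,e_1$ is bounded uniformly in $m$ and $x$. So $m^{r/2}\psi(x,q_\by)$ is uniformly integrable, and its expectation tends to $C_r$.
\end{proof}

For $r=1$, the order $\ve^{-2}$ in Theorem \ref{th:opt} therefore cannot be improved. For $r=2$ and Poisson regression with $\mu(x)=e^{\alpha_0+\beta_0x}$, $\beta_0\ne0$, and covariates uniform on $[-1,1]$, the threshold is $m^*(\ve)=e^{-\alpha_0}\sinh(\beta_0)/(\beta_0^3c\,\ve)$.

\section{Exact asymptotics of the error measures}
\label{sec:err}

When the procedure is optimal, for large $n$ we have
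\begin{equation}
cFDR_n=\frac1{K-1}\sum_{k\ne\tk}(1-v_{kn}),\qquad cFNR_n=v_{\tk n}.
\label{eq:rates}
\end{equation}
By (\ref{eq:v}), $v_{\tk n}$ lies between the maximum and the sum of
\begin{equation}
1-p_{\tk n},\qquad\pi_{\tk n}(\tilde\Theta_\tk^c),\qquad1-\gamma_{\tk n}.
\label{eq:three}
\end{equation}
In the statements involving $J$ below, $m$ is fixed and we assume that $(nm)^{-1}\log\pi_{\tk n}(\tilde\Theta_\tk^c)\to-J$, with $J\in(0,\infty]$. This is a property of the ordinary posterior, for which \citet{S09} gives sufficient conditions. It holds with $J=\infty$ if $\tilde\Theta_\tk=\Theta_\tk$.

\begin{theorem}
\label{th:err1}
Assume (B1)--(B3), and that $3L\rho_k<\ve$ almost surely for every $k$. Then both error rates and their expectations tend to zero, and
\[
cFDR_n\sim\frac{1-p_{\tk n}}{K-1},\qquad
\frac{\log cFDR_n}{nm}\to-\Delta,\qquad
\frac{\log cFNR_n}{nm}\to-\min\{\Delta,J\}.
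\]
\end{theorem}
\begin{proof}
Theorem \ref{th:opt} gives (\ref{eq:rates}). By (B2) and Lemma \ref{le:super}, $1-v_{kn}\sim p_{kn}$ for every $k$. With (\ref{eq:p}), this proves the first two displayed claims and shows that both rates tend to zero. Bounded convergence applies to the expectations. For fixed $m$, the three terms in (\ref{eq:three}) decay at speed $nm$ with exponents $\Delta$, $J$ and $\infty$, the last by Lemma \ref{le:super}.
\end{proof}

At a general $m$ the inverse part of each model enters the exponents. Put
\[
\tau_k^\pm=b_k+t_k-a_k\pm\ve,\qquad F_k=m(h_k-h_\tk)+\min_{[\tau_k^-,\tau_k^+]}I_k.
\]

\begin{theorem}
\label{th:err2}
Assume (B1), (B2), (B4) and (B5). Then $n^{-1}\log(1-v_{kn})\to-F_k$ for every $k$. If moreover $|t_\tk-a_\tk|<\ve$, then
\[
\frac{\log cFDR_n}n\to-\min_{k\ne\tk}F_k,\qquad
\frac{\log cFNR_n}n\to-\min\bigl\{m\Delta,\ mJ,\ I_\tk(\tau_\tk^-),\ I_\tk(\tau_\tk^+)\bigr\},
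\]
and both limits are negative.
\end{theorem}
\begin{proof}
By Lemma \ref{le:emp} and (\ref{eq:clt}), the interval $[\tau_{kn}^-,\tau_{kn}^+]$ in (\ref{eq:gamma}) converges to $[\tau_k^-,\tau_k^+]$, and its length is at least of order $n^{-1/2}$. Lemma \ref{le:ld}, (\ref{eq:v}) and (\ref{eq:p}) give the first claim. If $|t_\tk-a_\tk|<\ve$, then (\ref{eq:rates}) holds by Theorem \ref{th:iff}, and the exponent of $cFDR_n$ follows.

In this case $\tau^-<b<\tau^+$ for the best model. The event $\{T(\tilde\bX_n)>\tau_n^+\}$ lies between the events that $T(\tilde\bX_n)$ belongs to $[\tau_n^++n^{-1/2},\tau^++M]$ and to $[\tau_n^+,\tau^++M]$. By Lemma \ref{le:ld} its exponent is $I(\tau^+)$. Likewise the lower tail has exponent $I(\tau^-)$, and (\ref{eq:three}) gives the exponent of $cFNR_n$. Finally, Hoeffding's lemma gives $\Lambda(\lambda)\le\lambda b+\lambda^2M^2/8$, so that
\begin{equation}
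I(\tau)\ge2(\tau-b)^2/M^2.
\label{eq:quad}
\end{equation}
Together with $F_k\ge m\Delta$ for $k\ne\tk$, this shows that the limits are negative.
\end{proof}

\begin{remark}
For fixed $m$ these exponents also determine which thresholds can be used. Write $\max_{k\ne\tk}(1-v_{kn})=e^{-nE_1+o(n)}$ and $v_{\tk n}=e^{-nE_2+o(n)}$, with $E_1$ and $E_2$ read off from either theorem. Direct comparison with $\beta_n$ shows that optimality persists if (A1) is replaced by
\[
\limsup n^{-1}\log\{1/(1-\beta_n)\}<E_1,\qquad\limsup n^{-1}\log(1/\beta_n)<E_2,
\]
and fails if either inequality is strictly reversed.
\end{remark}

\section{Computable versions of the multiple testing procedure}
\label{sec:prac}

In this section $\tilde\Theta_k=\Theta_k$, and ties among the $h_k$ are allowed.

\subsection{Inconsistency of the uncentred hypotheses}

Since $a_k$ is unknown, Section 8 of CB recommends $a_k=\ve=0$ in (\ref{eq:H0}). In their simulations the threshold is raised until a first null hypothesis is accepted, which ranks the models by $1-v_{kn}$.

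\begin{theorem}
\label{th:fail}
Let $a_k=\ve=0$. Assume (B2) and (B4), and that under $P$ the covariate $x$ is not almost surely a function of $z$. Then almost surely every model is rejected for all large $n$. If (B1) and (B5) also hold, then
\[
n^{-1}\log(1-v_{kn})\to-m(h_k-\min\nolimits_lh_l)-I_k(b_k+t_k).
\]
\end{theorem}
\begin{proof}
If $t_k=0$, then $x=\operatorname{mean}(q_{kz})$ almost surely, which is excluded. So $G_{kn}\to t_k>0$, and $v_{kn}\ge1-\gamma_{kn}\to1$ by Lemma \ref{le:cheb}. The interval in (\ref{eq:gamma}) shrinks to $b_k+t_k$, with length of order $n^{-1/2}$ by (\ref{eq:clt}). Lemma \ref{le:ld} and (\ref{eq:p}) give the exponent.
\end{proof}

Even a model that predicts its own reconstruction error exactly, so that $t_k=b_k$, thus pays the penalty $I_k(2b_k)>0$.

\subsection{A procedure that retains the inverse perspective}

Let $\gamma^\circ_{kn}$ be (\ref{eq:gamma}) with $\ve=0$ and the computable centring $a_k=\bar b_{kn}$. The check now asks that $T^{(k)}(\tilde\bX_n)$ be close to $T^{(k)}(\bX_n)$ on the scale of its posterior spread, as in the single-model test of \citet{B13}. Choose a cap $\Gamma\in(0,\infty]$ on the inverse penalty, and put
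\[
W_{kn}=p_{kn}\max\{\gamma^\circ_{kn},e^{-n\Gamma}\},\qquad v^\circ_{kn}=1-\frac{W_{kn}}{\sum_lW_{ln}}.
\]
For $\Gamma=\infty$, $v^\circ_{kn}$ is the posterior probability of $\{\zeta\ne k\}$ given that model $\zeta$ passes its check. The modified procedure uses $v^\circ_{kn}$ in place of $v_{kn}$, in the decisions and in the error rates. Define the score
\[
S_k=mh_k+\min\{I_k(t_k),\Gamma\}.
\]

\begin{theorem}
\label{th:new}
\begin{itemize}
\item[(i)] Fix $m\ge1$, and assume (B1), (B2), (B4) and (B5). Suppose that $S_k$ has a unique minimizer $k^\circ$. Then almost surely the modified procedure accepts $\M_{k^\circ}$ and no other model for all large $n$, and
\[
\lim\frac{\log cFDR_n}n=\lim\frac{\log cFNR_n}n=-\min_{k\ne k^\circ}(S_k-S_{k^\circ}).
\]
\item[(ii)] Under (B4), with $P_z$ the conditional law of $x$ given $z$,
\[
2(t_k-b_k)^2/M^2\le I_k(t_k)\le\E\,\KL(P_z\|q_{kz}).
\]
\item[(iii)] Assume only (B1) and that $\tk$ is unique. If $\liminf m_n>\Gamma/\Delta$, the modified procedure is optimal.
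\end{itemize}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{le:emp} and (\ref{eq:clt}), the interval defining $\gamma^\circ_{kn}$ shrinks to $t_k$, with length of order $n^{-1/2}$. Lemma \ref{le:ld} gives $n^{-1}\log\gamma^\circ_{kn}\to-I_k(t_k)$. Uniqueness makes $S_{k^\circ}$ finite, so (\ref{eq:p}) yields $n^{-1}\log(1-v^\circ_{kn})\to-(S_k-S_{k^\circ})$. Since $v^\circ_{k^\circ n}=\sum_{k\ne k^\circ}(1-v^\circ_{kn})$, the decisions are eventually as stated. Then $cFNR_n=(K-1)\,cFDR_n=v^\circ_{k^\circ n}$, which has the stated exponent.

(ii) The lower bound is (\ref{eq:quad}). For the upper bound, average over $z$ the Donsker--Varadhan inequality
\[
\lambda\int\psi(x,q_{kz})\,P_z(dx)-\log\int e^{\lambda\psi(x,q_{kz})}q_{kz}(dx)\le\KL(P_z\|q_{kz}).
\]

(iii) For $k\ne\tk$, we have $W_{kn}/W_{\tk n}\le e^{n\Gamma}p_{kn}/p_{\tk n}\to0$ by (\ref{eq:p}).
\end{proof}

By (ii), a model that is correct in both directions, with $h_k=0$ and $q_{kz}=P_z$, has score zero. It beats every rival that has $h_k>0$ or misjudges its own reconstruction error. Part (iii) is elementary, but it shows that a finite cap recovers the conclusion of CB with no unknown constants and no assumption beyond theirs.

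\begin{remark}
The uncentred ranking can prefer the wrong model. Let $r=2$, and let the $x_i$ be $iid$ uniform on $[-1,1]$ and independent of the responses. Let two models give the responses their true law, so that $h_1=h_2=0$. Model $1$ uses the true uniform prior for $\tilde x_i$. Model $2$ mixes the uniform laws on $\{|x|\le\delta\}$ and $\{1-\delta\le|x|\le1\}$ with weights $3/4$ and $1/4$. Then $I_k(b_k+t_k)$ is the Cram\'er rate of $\tilde x^2$ at $\E\tilde x^2+1/3$.

For model $1$ this rate is at least $2-\log\int_0^1e^{3x^2}dx>0.55$. For model $2$, reweighting the two components bounds it by a quantity that tends to $\frac7{12}\log\frac73+\frac5{12}\log\frac59<0.25$ as $\delta\downarrow0$. So for small $\delta$ the uncentred ranking eventually puts model $2$ first. The modified procedure selects model $1$, since $I_1(t_1)=0<I_2(t_2)$.
\end{remark}

\section{Summary and discussion}
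\label{sec:sum}

Multiple testing for inverse model selection does not require infinitely many replicates. At fixed $m$, the procedure of CB succeeds or fails according to whether the reconstruction error of the best model lies inside or outside the tolerance band around its centring. When it lies inside, the conditional error rates have the exact exponents of Section \ref{sec:err}. With a computable centring, the inverse part of a model can affect the selection at the same exponential order as the forward part.

Some limitations remain. The exponents concern the conditional error rates; for their expectations we prove only convergence. Our arguments use proper priors and independent draws from the cross-validation posteriors. The penalty $I_k(t_k)$ sees a single discrepancy measure, so it can vanish for an incorrect inverse posterior. Finally, models with equal scores, such as nested models that are both correct, are not separated at the exponential scale.

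\appendix
\section{Shalizi's conditions alone do not imply optimality}

\begin{theorem}
\label{th:counter}
There are two models, with $h_1<h_2$, that satisfy (S1)--(S7) as listed in Appendix A.1 of CB and the further hypotheses of Theorems 1--8 of CB, and have the following property. For every $\ve<c^{-r/2}/\{2(r+1)\}$, all large fixed $m$ and every constant $a_1$, almost surely $H_{01}$ is rejected for infinitely many $n$.
\end{theorem}
\begin{proof}
Let $(x_i)$ be a fixed equidistributed sequence in $\X=[0,1]$. Let the $y_{ij}$ be independent and uniform on $[x_i-1,x_i+1]$. Both models use the interval prior.

Model $1$ has the discrete space $\Theta_1=\{0,1,2,\dots\}$ and prior $\pi(\theta)\propto(1+\theta)^{-2}$. Its mean functions are $\mu_0(x)=1-x$ and $\mu_\theta(x)=x$ for $\theta\ge1$. The errors $y_{ij}-\mu_\theta(x)$ are independent, with the following symmetric laws:
\begin{itemize}
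\item uniform on $[-3,3]$, if $\theta=0$ or $i<\theta$;
\item uniform on $[-3,3]$ with probability $|x-x_\theta|$, and otherwise uniform on $[-5,-4]\cup[4,5]$, if $i=\theta$;
\item uniform on $[-2,2]$, if $i>\theta\ge1$.
\end{itemize}
Take $\tilde\Theta_1=\{0\}\cup\mathcal A$, where $\mathcal A\subset\{1,2,\dots\}$ has lower density $0$ and upper density $1$. Model $2$ has mean function $x$ and two parameter values, with errors uniform on $[-4,4]$ and on $[-5,5]$; the first forms $\tilde\Theta_2$.

Every residual lies in $[-2,2]$. So the three densities of model $1$ take the values $1/6$, $|x-x_\theta|/6$ and $1/4$. Its likelihood ratio is $R_n(\theta)=3^{-nm}$ if $\theta=0$ or $\theta>n$, and zero otherwise. The KL rate is thus $m\log3$ at $\theta=0$ and infinite elsewhere, and (S1)--(S4) hold. Take the constant sieve $\Theta_1$. Condition (S5) requires uniform convergence only where the rate is finite, that is, at one point. Conditions (S6) and (S7) are automatic for a constant sieve. Model $2$ satisfies the conditions trivially, and $h_1=\log3<h_2=\log4$.

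The posteriors are consistent, and continuity in $\theta$ is automatic. At each minimizer the likelihood is constant in $x$ and the mean function is one-to-one. Also $x^*_{i1}=1-x_i$ and $x^*_{i2}=x_i$ are continuous in $x_i$. This verifies the hypotheses of CB.

Now consider $\Pi_{1ni}(\cdot|\tilde\Theta_1)$ for $i\le n$. After removal of the factor $6^{-nm}$, it gives weight $\pi(\theta)$ to $\theta=0$ and to each $\theta\in\mathcal A$ with $\theta>n$. If $i\in\mathcal A$, it also gives $\theta=i$ the weight
\[
\pi(i)\,\phi_i\,(3/2)^{m(n-i)},\qquad\phi_i=\int|x-x_i|^m\,\nu_{1i}(dx|i).
\]
All other weights vanish. Uniformly over $i\notin\mathcal A$, this posterior therefore concentrates at $0$.

Suppose that $\delta\le x_i\le1-\delta$ and $c_0s_i/\sqrt m\ge\delta$. The support of $\nu_{1i}(\cdot|i)$ is a possibly degenerate interval, which has length at least $2\delta$ or contains $0$ or $1$. So one of its endpoints is at distance at least $\delta$ from $x_i$. The prior gives mass at least $\delta/2$ to the points within $\delta/2$ of that endpoint, whence $\phi_i\ge(\delta/2)^{m+1}$. Uniformly over such $i\in\mathcal A$ with $i\le n-\sqrt n$, the posterior concentrates at $\theta=i$. By equidistribution and the strong law, the upper density of the excluded indices tends to zero with $\delta$.

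Put $x_i^\circ=x_i$ for $i\in\mathcal A$ and $x_i^\circ=1-x_i$ otherwise. As in (\ref{eq:supp}), the prior at the dominant parameter value is supported within $e_i$ of $x_i^\circ$. The $e_i$ are $iid$, so
\[
\limsup_n\frac1n\sum_{i=1}^n\int(x-x_i^\circ)^2Q_{1ni}(dx)\le\E e_1^2\le\frac{(1+c_0)^2}m.
\]
By (\ref{eq:lip}), $T^{(1)}(\bX_n)$ is within $L(1+c_0)/\sqrt m+o(1)$ of
\[
c^{-r/2}\,\frac1n\sum_{i\le n,\ i\notin\mathcal A}|2x_i-1|^r.
\]
This sequence has lower limit $0$ and upper limit $c^{-r/2}/(r+1)$. Hence, for every constant $a_1$,
\[
\limsup_n|G_{1n}|\ge\frac{c^{-r/2}}{2(r+1)}-\frac{L(1+c_0)}{\sqrt m},
\]
which exceeds $\ve$ for large $m$. By Lemma \ref{le:cheb}, $v_{1n}\to1$ along a subsequence, and (A1) completes the proof.
\end{proof}

\end{document}
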